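# SHARP RATES FOR THE REGULARIZATION OF OPTIMIZATION PROBLEMS WITH INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns Tikhonov regularization of linear least-squares problems in $L^2(\Omega)$ with pointwise bounds, an optional $L^1$-term, and data that need not be attainable. We determine the exact worst-case order of the regularization error when a source condition of order $\nu\le1$ is combined with a structural assumption of order $\kappa$ on the active set, and the adjoint operator maps into $L^q(\Omega)$, $2\le q\le\infty$. The order can differ for one-sided and two-sided bounds. For $q=\infty$, the result for the controls extends to $\nu\le2$ under a localized source condition. We also give a necessary and sufficient condition for convergence rates of the objective values and, for bang-bang solutions bounded away from zero, of the controls in $L^1(\Omega)$. It shows that the structural assumption is not necessary for $\kappa\le1$, which answers a question of von Daniels. Finally, we give a discrepancy principle that needs no bang-bang structure. For $\nu\le1$ its worst-case order is optimal among all methods.

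**Key words.** Tikhonov regularization, control constraints, source condition, lower bounds, converse results, discrepancy principle

**AMS subject classifications.** 49K20, 49N45, 65J20, 65K10

## 1. Introduction

The subject of this article is the problem

$$\left.\begin{aligned}\text{Minimize}\quad &J_0(u):=\tfrac12\|\mathcal Su-z\|_Y^2+\beta\|u\|_{L^1(\Omega)}\\ \text{such that}\quad &u_a\le u\ \text{ a.e. on }\Omega_a,\qquad u\le u_b\ \text{ a.e. on }\Omega_b.\end{aligned}\right\}\tag{P}$$

The sets $\Omega_a,\Omega_b\subset\Omega\subset\mathbb R^n$ are bounded and measurable, $\mathcal S$ is a bounded linear operator from $L^2(\Omega)$ into a real Hilbert space $Y$, and $\beta\ge0$. Such problems arise in optimal control, where $z$ is a target that usually cannot be reached. They also arise in inverse problems, where only data $z_\delta$ with $\|z-z_\delta\|_Y\le\delta$ are known. Since (P) is in general ill-posed, one minimizes instead

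$$J_{\alpha,\delta}(u):=\tfrac12\|\mathcal Su-z_\delta\|_Y^2+\beta\|u\|_{L^1}+\tfrac\alpha2\|u\|_{L^2}^2,\qquad\alpha>0,$$

under the same constraints. Let $u_0$ solve (P), and let $u_\alpha$ be the regularized solution for exact data. We ask for the largest $\mu$ such that

$$\|u_\alpha-u_0\|_{L^2}\le c\,\alpha^{\mu/2},\qquad\|\mathcal S(u_\alpha-u_0)\|_Y\le c\,\alpha^{(1+\mu)/2}.\tag{1.1}$$

In [12], D. Wachsmuth and G. Wachsmuth split $\Omega$ into two parts. On the first, $u_0$ satisfies a source condition of order $\nu\le1$. On the second, called $A$, the adjoint state satisfies a structural assumption of order $\kappa$. For $\mathcal S^\star\in\mathcal L(Y,L^\infty(\Omega))$ they proved (1.1) with

$$\mu=\frac{\kappa\nu}{2-\kappa\nu}\ \text{ if }\kappa(1+\nu)\le2,\qquad\mu=\nu\ \text{ otherwise}.\tag{1.2}$$

The case $\nu=1$ is their main result [12, Theorem 3.14], and the case $\nu<1$ is [12, Theorem 3.17]. Von Daniels [1] raised the exponent to $\min(\kappa,1)$ for $\nu=1$, $\beta=0$, two-sided bounds and a bounded source element. Pörner and D. Wachsmuth [9] carried this over to semilinear equations. In these works, exponents above $1$ require $A=\Omega$ or a vanishing source element. Converse results for high rates are given in [1, 9, 13]. Whether the structural assumption is necessary for $\kappa\le1$ is posed as an open question in [1, Section 4].

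Our main result identifies the correct exponent. Let $\mathcal S^\star\in\mathcal L(Y,L^q(\Omega))$ with $2\le q\le\infty$. Put $j=1$ if $\Omega_a=\Omega_b=\Omega$, and $j=2$ otherwise. For $\nu\le1$, Theorem 3.6 gives (1.1) with

$$\mu=\min\Big\{\nu,\ \frac{\kappa(1-j\rho)}{1+\kappa\rho}\Big\},\qquad\rho=\frac{1-\nu}2+\frac\nu q.\tag{1.3}$$

Theorem 3.8 shows that no larger exponent holds for this class of problems.

For $q=\infty$, (1.3) is strictly larger than (1.2) whenever $\kappa(1+\nu)<2$. For instance, if $\kappa=\nu=1/2$, then (1.2) gives $1/7$, whereas the true exponent is $1/3$ for $j=1$ and $2/9$ for $j=2$. In particular, the natural guess $\min(\kappa,\nu)$ is wrong. In the special case $\nu=1$, $q=\infty$ we recover the exponent of [1], which is therefore optimal. For $q=\infty$ and a localized source condition of order $\nu\in(1,2]$, we obtain the control rate $\alpha^{\min(\kappa,\nu)/2}$. If $\kappa>1$, this exceeds the earlier limit $\alpha^{1/2}$.

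We also give a condition that is necessary and sufficient for the rate $\alpha^{1+\mu}$ of the objective values, and that implies (1.1). For bang-bang solutions bounded away from zero, it characterizes the rate $\alpha^\mu$ in $L^1(\Omega)$; see Theorem 3.2. We use it in Theorem 3.9 to answer the question of [1] in the negative.

The parameter choice rules in [11, 12] are designed for bang-bang solutions, and the extension to $A\ne\Omega$ is stated as an open problem in [12, Section 4]. Theorem 4.2 solves this problem, with the optimal order whenever $\mu\le1$. In the bang-bang setting of [12, Theorem 4.7], it raises the exponent of $\delta$ from $\min\{\frac\kappa2,\frac\kappa{1+\kappa}\}$ to the optimal value $\max\{\frac\kappa2,\frac\kappa{1+\kappa}\}$.

Section 2 collects notation and basic inequalities. The error estimates and lower bounds are proved in Section 3, and Section 4 treats the parameter choice.

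## 2. Problem setting and preliminary results

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$. We set $u_a=-\infty$ outside $\Omega_a$ and $u_b=+\infty$ outside $\Omega_b$. We assume that $u_a\le0\le u_b$, and that all finite values of these measurable functions are bounded in modulus by a constant $K$. The feasible set is $U_{ad}$, and $P_{U_{ad}}$ is the pointwise projection onto it. The *kinks* at a point $x$ are the numbers $u_a(x)$ and $u_b(x)$, together with $0$ if $\beta>0$.

We fix $q\in[2,\infty]$ with $M:=\|\mathcal S^\star\|_{\mathcal L(Y,L^q)}<\infty$. The choice $q=2$ is always possible.

Throughout, (P) is assumed to be solvable and $u_0$ is a solution. Its state and adjoint state are $y_0=\mathcal Su_0$ and $p_0=\mathcal S^\star(z-y_0)$. The minimizer of $J_{\alpha,\delta}$ over $U_{ad}$ is $u_{\alpha,\delta}$, and we put $y_{\alpha,\delta}=\mathcal Su_{\alpha,\delta}$ and $p_{\alpha,\delta}=\mathcal S^\star(z_\delta-y_{\alpha,\delta})$. The index $\delta$ is omitted for exact data. Generic constants $c$ do not depend on $\alpha$ or $\delta$.

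### 2.1. Optimality conditions

We use the following standard facts, which hold for every $q$; see [12, Section 2]. For $\alpha>0$, the solution $u_{\alpha,\delta}$ is unique and depends continuously on $\alpha$. It satisfies

$$u_{\alpha,\delta}=P_{U_{ad}}\big(\alpha^{-1}\operatorname{sh}(p_{\alpha,\delta})\big),\qquad\operatorname{sh}(t):=\operatorname{sign}(t)\max(|t|-\beta,0).$$

A feasible $u_0$ solves (P) if and only if $u_0(x)$ minimizes $t\mapsto\beta|t|-p_0(x)t$ over $[u_a(x),u_b(x)]$ for almost all $x$.

Define pointwise

$$\gamma:=\big||p_0|-\beta\big|,\qquad g(u):=\beta|u|-\beta|u_0|-p_0(u-u_0).$$

We have $u_0=u_b$ where $p_0>\beta$, $u_0=u_a$ where $p_0<-\beta$, and $u_0=0$ where $|p_0|<\beta$. Consequently

$$g(u)\ge\gamma\,|u-u_0|\ \text{ for }u\in U_{ad},\qquad|u_0|\le K\ \text{ on }\{\gamma>0\}.\tag{2.1}$$

Expanding the square gives

$$\Delta(u):=J_0(u)-J_0(u_0)=\tfrac12\|\mathcal S(u-u_0)\|_Y^2+\int_\Omega g(u).\tag{2.2}$$

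For $\xi\in L^2(\Omega)$ we introduce the shifted projection

$$\Pi_\alpha(\xi):=P_{U_{ad}}\big(\alpha^{-1}\operatorname{sh}(p_0+\alpha\xi)\big).$$

For $\beta=0$ this is $P_{U_{ad}}(\xi+p_0/\alpha)$. With $w_\alpha:=(y_0-y_\alpha)/\alpha$ we have

$$u_{\alpha,\delta}=\Pi_\alpha\big((p_{\alpha,\delta}-p_0)/\alpha\big),\qquad u_\alpha=\Pi_\alpha(\mathcal S^\star w_\alpha).\tag{2.3}$$

**Lemma 2.1.** *The following statements hold almost everywhere.*

1. *Among all feasible values, $u=\Pi_\alpha(\xi)$ is the unique maximizer of*
$$H_\alpha(\xi,u):=(\xi-u_0)(u-u_0)-\tfrac12(u-u_0)^2-g(u)/\alpha.$$
2. *If $\alpha|\xi-u_0|\le\gamma$, then $\Pi_\alpha(\xi)=u_0$.*
3. *The value $\Pi_\alpha(\xi)-u_0$ lies between $0$ and $\xi-u_0$.*

*Proof.* Up to terms independent of $u$, the function $-H_\alpha$ equals $\frac12u^2-(\xi+p_0/\alpha)u+\beta|u|/\alpha$. This gives the first claim. If $\alpha|\xi-u_0|\le\gamma$, then $H_\alpha(\xi,u)\le-\frac12(u-u_0)^2$ by (2.1), which gives the second. In particular $\Pi_\alpha(u_0)=u_0$. The third claim follows because $\Pi_\alpha$ is pointwise nondecreasing and nonexpansive. □

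### 2.2. The defect of the Tikhonov functional

We work with

$$\sigma(\alpha):=\frac{J_\alpha(u_0)-J_\alpha(u_\alpha)}\alpha=\max_{u\in U_{ad}}\Big\{(u_0,u_0-u)-\tfrac12\|u-u_0\|^2-\frac{\Delta(u)}\alpha\Big\}.\tag{2.4}$$

For attainable data, this quantity was used as a measure of smoothness by Hofmann, Kindermann and Mathé [5]. In that setting, Miller [7, Theorem 3] showed that Hölder rates for it are equivalent to rates for the residual; see also [3]. The next two lemmas adapt these ideas to (P).

**Lemma 2.2.** *For all $\alpha>0$,*

$$\|u_\alpha-u_0\|^2+\frac{\Delta(u_\alpha)}\alpha\le(u_0,u_0-u_\alpha)\le2\sigma(2\alpha).$$

*Proof.* Strong convexity of $J_\alpha$ yields $\sigma(\alpha)\ge\frac12\|u_\alpha-u_0\|^2$. Since the maximum in (2.4) is attained at $u_\alpha$, this is the first inequality. Now insert $u_\alpha$ into the maximum defining $\sigma(2\alpha)$. The first inequality then gives $\sigma(2\alpha)\ge\frac12(u_0,u_0-u_\alpha)$. □

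**Lemma 2.3.** *Let $u_0$ be the solution of minimal $L^2$-norm. Then $\sigma(\alpha)\to0$ as $\alpha\searrow0$. If $\Delta(u_\alpha)=O(\alpha^{1+\mu})$ for some $\mu>0$, then $\sigma(\alpha)=O(\alpha^\mu)$.*

*Proof.* We have
$$0\le\sigma(\alpha)=\tfrac12\big(\|u_0\|^2-\|u_\alpha\|^2\big)-\Delta(u_\alpha)/\alpha.$$
Hence $u_\alpha$ is bounded and $\Delta(u_\alpha)\to0$. All weak accumulation points therefore solve (P), so that $\liminf\|u_\alpha\|\ge\|u_0\|$ and $\sigma(\alpha)\to0$.

Inserting $u_\alpha$ into the maximum defining $\sigma(\alpha/2)$ gives $\sigma(\alpha)-\sigma(\alpha/2)\le\Delta(u_\alpha)/\alpha$. Summation over $\alpha,\alpha/2,\alpha/4,\dots$ proves the second claim. □

## 3. Error estimates

### 3.1. A necessary and sufficient condition

In the spirit of approximate source conditions [4], we measure the violation of the equation $u_0=\Pi_\alpha(\mathcal S^\star w)$ by

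$$D(\alpha):=\inf_{w\in Y}\Big\{\alpha\|w\|_Y^2+\int_\Omega|\mathcal S^\star w-u_0|\,\big|\Pi_\alpha(\mathcal S^\star w)-u_0\big|\Big\}.$$

This definition does not involve the regularized solutions, and every trial element $w$ gives an upper bound.

**Proposition 3.1.** *For all $\alpha>0$,*

$$\sigma(\alpha)\le D(\alpha)\le(u_0,u_0-u_\alpha)\le2\sigma(2\alpha).$$

*Proof.* For $w\in Y$ and $v=u-u_0$ we have $-(\mathcal S^\star w,v)\le\frac\alpha2\|w\|_Y^2+\frac1{2\alpha}\|\mathcal Sv\|_Y^2$. Together with (2.2), (2.4) and Lemma 2.1, this gives

$$\sigma(\alpha)\le\frac\alpha2\|w\|_Y^2+\int_\Omega H_\alpha\big(\mathcal S^\star w,\Pi_\alpha(\mathcal S^\star w)\big).\tag{3.1}$$

The first inequality follows, since $H_\alpha(\xi,u)\le|\xi-u_0||u-u_0|$.

For the second, take $w=w_\alpha$. By (2.3) and part 3 of Lemma 2.1, the integral in the definition of $D$ equals
$$(\mathcal S^\star w_\alpha-u_0,u_\alpha-u_0)=-\alpha\|w_\alpha\|_Y^2+(u_0,u_0-u_\alpha).$$
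The third inequality is part of Lemma 2.2. □

**Theorem 3.2.** *Let $u_0$ be the solution of minimal $L^2$-norm, and let $\mu>0$. Consider the following statements for $\alpha\searrow0$:*

- (a) $D(\alpha)=O(\alpha^\mu)$;
- (b) $J_0(u_\alpha)-J_0(u_0)=O(\alpha^{1+\mu})$;
- (c) $\|u_\alpha-u_0\|=O(\alpha^{\mu/2})$ *and* $\|y_\alpha-y_0\|_Y=O(\alpha^{(1+\mu)/2})$.

*Then (a) and (b) are equivalent, and they imply (c). Moreover, the following holds for any $\theta>0$.*

1. *If $u_0\in\{u_a,u_b\}$ and $|u_0|\ge\theta$ a.e., then*
$$K^{-1}D(\alpha)\le\|u_\alpha-u_0\|_{L^1}\le2\theta^{-1}D(2\alpha).$$
*In this case (a) is equivalent to $\|u_\alpha-u_0\|_{L^1}=O(\alpha^\mu)$.*
2. *Let $\mu\ge1$, $q=\infty$ and $u_0\in L^\infty(\Omega)$. Suppose that, for almost all $x$, each kink either equals $u_0(x)$ or has distance at least $\theta$ from it. Then (c) implies (a).*

*Proof.* By Lemma 2.2 and Proposition 3.1,
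$$\|u_\alpha-u_0\|^2+\Delta(u_\alpha)/\alpha\le2D(2\alpha).$$
In view of (2.2), (a) implies (b) and (c). Lemma 2.3 and $D(\alpha)\le2\sigma(2\alpha)$ show that (b) implies (a).

In case 1 we have $u_0(u_0-u_\alpha)=|u_0||u_0-u_\alpha|$ and $\theta\le|u_0|\le K$. The claim thus follows from Proposition 3.1.

In case 2, put $\xi=\mathcal S^\star w_\alpha$ and $v=u_\alpha-u_0$. By (c), we have $|\xi-u_0|\le c$ for small $\alpha$. At points with $|v|\ge\theta$, this gives $H_\alpha(\xi,u_\alpha)\le c|v|\le cv^2/\theta$.

At points with $0<|v|<\theta$, there is $t_0>1$ such that $u_0+tv$ is feasible and $g(u_0+tv)=t\,g(u_\alpha)$ for $0\le t\le t_0$. The function $t\mapsto H_\alpha(\xi,u_0+tv)$ is maximal at $t=1$. Hence $(\xi-u_0)v-g(u_\alpha)/\alpha=v^2$, that is, $H_\alpha(\xi,u_\alpha)=v^2/2$.

Now (3.1) yields $\sigma(\alpha)\le\frac\alpha2\|w_\alpha\|_Y^2+c\|v\|^2=O(\alpha^\mu)$, and (a) follows from Proposition 3.1. □

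### 3.2. Regularity assumption

Explicit exponents will be derived from the following hypothesis.

**Assumption 3.3.** *There are numbers $\kappa>0$, $\nu\in(0,2]$ and $R>0$, a measurable set $I\supset\{\gamma=0\}$, and a function $\xi\in L^2(\Omega)$ with the following properties.*

1. **(source condition)** *We have $u_0=P_{U_{ad}}(\xi)$ a.e. on $I$.*
   - *If $\nu\le1$, then $\xi=(\mathcal S^\star\mathcal S)^{\nu/2}\omega$ with $\|\omega\|\le R$.*
   - *If $\nu>1$, then $q=\infty$ and $\xi=\mathcal S^\star w$, where $w=(\mathcal S\chi_F\mathcal S^\star)^{(\nu-1)/2}\omega$ and $\|\omega\|_Y\le R$. Here $F$ is a measurable set on which $u_0$ has distance at least $1/R$ from all kinks.*
2. **(structure of the active set)** *With $A:=\Omega\setminus I$,*
$$\operatorname{meas}\{x\in A:\ \gamma(x)<\epsilon\}\le R\,\epsilon^\kappa\quad\text{for all }\epsilon>0.$$

The operators $\mathcal S^\star$ and $(\mathcal S^\star\mathcal S)^{1/2}$ have the same range. Hence the case $\nu=1$ is [12, Assumption 3.2], and the case $\nu<1$ is its variant [12, Assumption 3.16]. In both cases we drop the requirement $q=\infty$. The value $\kappa=\infty$ admitted in [12] implies our condition for every finite $\kappa$.

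Rates above $\alpha^{1/2}$ under source conditions are known for convex sets with smooth boundary [8]; inactive constraints are studied in [6]. Our condition for $\nu>1$ allows the bounds to be active on large sets, and $u_0$ may approach them continuously outside $F$.

Recall that $j=1$ if $\Omega_a=\Omega_b=\Omega$, and $j=2$ otherwise. We define

$$\rho:=\begin{cases}\frac{1-\nu}2+\frac\nu q&\text{if }\nu\le1,\\0&\text{if }\nu>1,\end{cases}\qquad\lambda:=\frac{\kappa(1-j\rho)}{1+\kappa\rho},\qquad\mu:=\min(\nu,\lambda),\qquad\bar\mu:=\min(\mu,1).\tag{3.2}$$

Note that $0\le\rho\le1/2$. Moreover $\|u_0\|\le\|\xi\|+K\operatorname{meas}(\Omega)^{1/2}$, by (2.1) and $|P_{U_{ad}}(\xi)|\le|\xi|$.

### 3.3. Estimate of the regularization error

In the next two lemmas and in Theorem 3.6, the constants depend only on $\mathcal S,\Omega,q,K,\kappa,\nu,R$. The function $\xi$ may be unbounded, so we first estimate how strongly it can concentrate.

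**Lemma 3.4.** *Let Assumption 3.3 hold. Then, for all measurable $B\subset\Omega$, all $v\in L^2(\Omega)$ and all $\alpha>0$,*

$$\|\xi\|_{L^2(B)}\le c\operatorname{meas}(B)^{1/2-\rho},\tag{3.3}$$

$$-(\xi,v)\le\frac1{2\alpha}\|\mathcal Sv\|_Y^2+\frac14\|v\|^2+c\,\alpha^{\min(\nu,1)}.\tag{3.4}$$

*Proof.* For $\nu>1$, both claims follow from $\xi=\mathcal S^\star w\in L^\infty(\Omega)$ and Young's inequality.

Let $\nu\le1$. For $t>0$ put $w^t:=\mathcal S(t+\mathcal S^\star\mathcal S)^{-1}\xi$. We use the elementary inequality

$$s^\vartheta t^{1-\vartheta}\le s+t\qquad(s\ge0,\ 0\le\vartheta\le1).\tag{3.5}$$

By the spectral theorem, it gives $\|w^t\|_Y\le Rt^{(\nu-1)/2}$ and $\|\xi-\mathcal S^\star w^t\|\le Rt^{\nu/2}$. Taking $t=\alpha$ and applying Young's inequality proves (3.4).

If $m=\operatorname{meas}(B)>0$, Hölder's inequality yields
$$\|\xi\|_{L^2(B)}\le Rt^{\nu/2}+m^{1/2-1/q}MR\,t^{(\nu-1)/2}.$$
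The choice $t=m^{1-2/q}$ proves (3.3), because $\nu(\frac12-\frac1q)=\frac12-\rho$. □

The growth property (2.1) is also the basis of [12, Theorem 3.19] and of [1, 9]. The new step is to compare $\gamma$ with the variable threshold $\alpha|\xi-u_0|$.

**Lemma 3.5.** *Let Assumption 3.3 hold. Then, for all $\alpha>0$ and $u\in U_{ad}$,*

$$(\xi-u_0,u-u_0)\le\frac14\|u-u_0\|^2+\frac1\alpha\int_\Omega g(u)+c\,\alpha^\lambda.$$

*Proof.* Put
$$v=u-u_0,\qquad\eta=|\xi-u_0|,\qquad B=\{x\in A:\gamma<\alpha\eta\},\qquad m=\operatorname{meas}(B).$$
Consider the function $(\xi-u_0)v-\frac14v^2-g(u)/\alpha$. It is nonpositive on $I$ by the projection property, and on $A\setminus B$ by (2.1). On $B$ it is at most $\eta^2$, and if $j=1$ it is also at most $2K\eta$. It therefore suffices to prove $\int_B\eta^j\le c\alpha^\lambda$, and we may assume $m>0$.

Since $|u_0|\le K$ on $A$, estimate (3.3) and the Cauchy–Schwarz inequality give

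$$\int_B\eta^2\le c\,m^{1-2\rho},\qquad\int_B\eta\le c\,m^{1-\rho}.\tag{3.6}$$

By the structural assumption, $\gamma\ge(m/(2R))^{1/\kappa}$ on a subset of $B$ of measure at least $m/2$. Hence
$$\frac m2\Big(\frac m{2R}\Big)^{1/\kappa}\le\int_B\gamma\le\alpha\int_B\eta\le c\,\alpha\,m^{1-\rho}.$$
This shows $m\le c\,\alpha^{\kappa/(1+\kappa\rho)}$. Inserting this bound into (3.6) finishes the proof. □

We can now prove the main estimate.

**Theorem 3.6.** *Let Assumption 3.3 hold, and let $\mu,\bar\mu$ be given by (3.2). Then, for all $\alpha\in(0,1]$,*

$$\begin{aligned}\|u_\alpha-u_0\|&\le c\,\alpha^{\mu/2},\\ \|y_\alpha-y_0\|_Y+\|p_\alpha-p_0\|_{L^q}&\le c\,\alpha^{(1+\bar\mu)/2},\\ D(\alpha)&\le c\,\alpha^{\bar\mu}.\end{aligned}$$

*If $\nu>1$, then also $\|y_\alpha-y_0+\alpha w\|_Y\le c\,\alpha^{(1+\mu)/2}$.*

*Proof.* Add (3.4), with $v=u-u_0$, to the inequality of Lemma 3.5. By (2.2) and (2.4), we obtain
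$$\sigma(\alpha)\le c\,(\alpha^{\min(\nu,1)}+\alpha^\lambda)\qquad\text{for all }\alpha>0.$$
Lemma 2.2, Proposition 3.1 and (2.2) now give the second and third estimates. They also give the first one if $\nu\le1$.

Let $\nu>1$, so that $\lambda=\kappa$. As in the classical theory of higher rates [2], we compare $u_\alpha$ with a corrected element $u_0+h$. Put
$$T:=\mathcal S\chi_F\mathcal S^\star,\qquad h:=-\alpha\chi_F\mathcal S^\star(\alpha+T)^{-1}w.$$
Then $\|h\|=\alpha\|T^{1/2}(\alpha+T)^{-1}w\|_Y$ and $\mathcal Sh+\alpha w=\alpha^2(\alpha+T)^{-1}w$. By (3.5),
$$\|h\|\le R\alpha^{\nu/2},\qquad\|\mathcal Sh+\alpha w\|_Y\le R\alpha^{(1+\nu)/2},\qquad\|h\|_{L^\infty}\le MR\,\alpha^{(\nu-1)/2}.$$
Thus there is $\alpha_0>0$ such that $|h|\le1/R$, and hence $u_0+h\in U_{ad}$, for $\alpha\le\alpha_0$.

On $F$, the function $g$ is affine and nonnegative within distance $1/R$ of $u_0$, and it vanishes at $u_0$. So it vanishes on this whole interval, and $g(u_0+h)=0$. By (2.1) we also get $\gamma=0$ on $F$, so the source condition applies there. Since the bounds are inactive on $F$, it follows that $\xi=u_0$ on $F$.

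For $u\in U_{ad}$ and $v=u-u_0$ we have the identity
$$\frac{J_\alpha(u)-J_\alpha(u_0)}\alpha+\frac\alpha2\|w\|_Y^2=\frac1{2\alpha}\|\mathcal Sv+\alpha w\|_Y^2+\frac12\|v\|^2-(\xi-u_0,v)+\frac1\alpha\int_\Omega g(u).$$
For $v=h$, the last two terms vanish and the right-hand side is at most $R^2\alpha^\nu$. By optimality, the same bound holds for $u=u_\alpha$. Lemma 3.5 then yields
$$\frac1{2\alpha}\|y_\alpha-y_0+\alpha w\|_Y^2+\frac14\|u_\alpha-u_0\|^2\le R^2\alpha^\nu+c\,\alpha^\kappa$$
for $\alpha\le\alpha_0$. For $\alpha_0<\alpha\le1$, the claims follow from $\|u_\alpha\|\le\|u_0\|\le c$. □

**Remark 3.7.** If $\xi$ is bounded on $A$, then (3.6) holds with $\rho=0$, and the theorem holds with $\mu=\min(\kappa,\nu)$. For $\nu=1$ this is the exponent of [1, Theorem 11], here also for $\beta>0$ and one-sided bounds. If $A=\Omega$, we may take $\xi=0$, and the proof gives $D(\alpha)\le c\alpha^\kappa$ for every $\kappa>0$.

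The $L^1$-estimate $\|u_\alpha-u_0\|_{L^1(A)}\le c\alpha^\kappa$ of [1] also extends to our setting if $q=\infty$ and $\nu\ge1$. For $\kappa\le1$, splitting $A$ at $\gamma=\alpha$ bounds this norm by $\Delta(u_\alpha)/\alpha+(R\alpha^\kappa)^{1/2}\|u_\alpha-u_0\|$. For $\kappa>1$, the function $\mathcal S^\star w_\alpha$ is uniformly bounded. By Lemma 2.1, $u_\alpha-u_0$ is then uniformly bounded on $A$ and vanishes where $\gamma\ge c\alpha$.

### 3.4. Optimality of the exponent

For a given operator and given bounds, let $\mathcal Z$ be the set of pairs $(z,u_0)$ such that $u_0$ solves (P) for the data $z$ and satisfies Assumption 3.3 with the given $\kappa,\nu$ and with $R=4$.

**Theorem 3.8.** *Let $\kappa>0$, $\nu\in(0,2]$, $q\in[2,\infty]$ and $j\in\{1,2\}$ be given, with $q=\infty$ if $\nu>1$. Let $\beta=0$. There are a set $\Omega$, bounds of type $j$, an operator with $\mathcal S^\star\in\mathcal L(Y,L^q(\Omega))$, and $c>0$ such that the following holds.*

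1. *For every small $\alpha$ there is $(z,u_0)\in\mathcal Z$ with $\|u_\alpha-u_0\|\ge c\,\alpha^{\mu/2}$. If $\mu\le1$, this pair also satisfies $\|y_\alpha-y_0\|_Y\ge c\,\alpha^{(1+\mu)/2}$.*
2. *If $\mu\le1$, then for every small $\delta$ there are $(z,u_0),(\tilde z,\tilde u_0)\in\mathcal Z$ with*
$$\|z-\tilde z\|_Y\le\delta,\qquad\|u_0-\tilde u_0\|\ge c\,\delta^{\mu/(1+\mu)}.$$

*Furthermore, for each $\mu'>\mu$ there is a single problem that satisfies Assumption 3.3 with these $\kappa,\nu,q,j$ and for which $\|u_\alpha-u_0\|$ is not $O(\alpha^{\mu'/2})$.*

*Proof.* We construct a geometric sequence $\alpha_k\searrow0$ and pairs $(z^k,u^k)\in\mathcal Z$ such that, for the data $z^k$ and all $\alpha\ge20\alpha_k$,

$$\|u_\alpha-u^k\|\ge\tfrac14\alpha_k^{\mu/2}.\tag{3.7}$$

If $\mu\le1$, we also construct $(\tilde z^k,\tilde u^k)\in\mathcal Z$ and prove

$$\|\mathcal S(u_\alpha-u^k)\|_Y\ge\tfrac16\alpha_k^{\frac{1+\mu}2},\qquad\|z^k-\tilde z^k\|_Y\le2\alpha_k^{\frac{1+\mu}2},\qquad\|u^k-\tilde u^k\|\ge\tfrac12\alpha_k^{\frac\mu2}.\tag{3.8}$$

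Claim 1 then follows by choosing the first $k$ with $20\alpha_k\le\alpha$. Claim 2 follows by choosing the first $k$ with $2\alpha_k^{(1+\mu)/2}\le\delta$. In all cases we set $u_b=1$ if $j=1$, and $u_b=+\infty$ if $j=2$.

In the first two cases, $u_a=-1$, and $\Omega$ is the union of disjoint intervals $\Omega_k\subset(0,1)$ of length $m_k=2^{-k}$, $k\ge1$. We put $\varphi_k=m_k^{-1/2}\chi_{\Omega_k}$, $Y=\ell^2$ and $(\mathcal Su)_k=s_k(u,\varphi_k)$. The numbers $s_k>0$ will satisfy $s_k^2\le m_k$, so that $\mathcal S^\star\in\mathcal L(Y,L^\infty(\Omega))$.

*Case 1: $\mu=\nu$.* Let
$$s_k=m_k^{1/\nu},\qquad\alpha_k=s_k^2,\qquad u^k=s_k^\nu\varphi_k,\qquad z^k=\mathcal Su^k.$$
Then $0\le u^k\le2^{-1/2}$, and Assumption 3.3 holds with $I=F=\Omega$, $\xi=u^k$ and a unit vector $\omega$. We have $u_\alpha=\frac{\alpha_k}{\alpha_k+\alpha}u^k$. This gives (3.7) and (3.8) with $(\tilde z^k,\tilde u^k)=(0,0)$.

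*Case 2: $\nu>1$ and $\mu=\kappa<\nu$.* Let $\alpha_k=m_k^{1/\kappa}$ and $s_k^2=\min(m_k,\alpha_k)$. For all $k$ we use the same data $z$, with components

$$z_k=-\frac{\sqrt{m_k}\,(s_k^2+\alpha_k)}{s_k},\qquad|z_k|\le2\alpha_k^{(1+\min(\kappa,1))/2}.\tag{3.9}$$

The control $u_0=-1$ has adjoint state $p_0=-\alpha_k$ on $\Omega_k$, so it is optimal. Since $\operatorname{meas}\{|p_0|<\epsilon\}\le2\epsilon^\kappa$, Assumption 3.3 holds with $A=\Omega$ and $\xi=0$.

For $\alpha\ge20\alpha_k$, we have $u_\alpha=-(s_k^2+\alpha_k)/(s_k^2+\alpha)\ge-1/2$ on $\Omega_k$. This gives (3.7), and for $\kappa\le1$ the first inequality in (3.8). For the other two, replace $z_k$ by $0$, and replace $u_0$ by $0$ on $\Omega_k$. The new pair belongs to $\mathcal Z$ with $I=\Omega_k$ and $\xi=0$.

*Case 3: $\nu\le1$ and $\mu=\lambda<\nu$.* Here the operator couples a small active set to a larger inactive one. Let $u_a=0$. Let $\Omega$ be the union of disjoint intervals $A_k,I_k\subset(0,2)$ of lengths $m_k=4^{-k}$ and $\sqrt{m_k}$, respectively. Denote their $L^2$-normalized characteristic functions by $\varphi_k$ and $\psi_k$. Omitting the index $k$ where possible, we set
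$$\alpha_k=m^{1/\kappa+\rho},\quad s=m^{1/2-1/q},\quad b=m^{(2-j)\rho/2},\quad t=\frac{\sqrt{\alpha_k}}b,\quad r=bs^\nu.$$
Then $r=m^{(1-j\rho)/2}=\alpha_k^{\lambda/2}$. From $\alpha_k^{\nu/2}\le r\le(bs)^\nu$ we obtain $t\le s$.

Let $Y=\ell^2(\mathbb N;\mathbb R^2)$ and
$$(\mathcal Su)_k:=\big(s\,(u,\varphi+b\psi),\ t\,(u,\varphi)\big).$$
We have $\|\varphi\|_{L^q},\|\psi\|_{L^q}\le1/s$. Since the blocks have disjoint supports and $q\ge2$, it follows that $\|\mathcal S^\star\|_{\mathcal L(Y,L^q)}\le3$. If $j=1$, then $br\varphi\le1$ and $r\psi\le1$. Hence all controls used below are feasible.

Let $z^k$ have the $k$-th block $(sbr,-tbr)$ and vanish otherwise, and let $u^k=r\psi$. The associated adjoint state is
$$p_0=-t^2br\,\varphi=-m^{1/\kappa}\chi_{A_k}.$$
So $u^k$ is optimal, and the structural assumption holds with $A=A_k$.

Outside $A_k$, the control $u^k$ coincides with $\xi:=s^\nu(\varphi+b\psi)$. This function is the image under $\mathcal S^\star$ of a vector of norm $s^{\nu-1}$. The operator $\mathcal S^\star\mathcal S$ is positive definite on the invariant subspace $\operatorname{span}\{\varphi,\psi\}$. There, the interpolation inequality gives
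$$\|(\mathcal S^\star\mathcal S)^{-\nu/2}\xi\|\le\|\xi\|^{1-\nu}\,\|(\mathcal S^\star\mathcal S)^{-1/2}\xi\|^\nu\le(\sqrt2s^\nu)^{1-\nu}s^{\nu(\nu-1)}\le\sqrt2.$$
Thus $(z^k,u^k)\in\mathcal Z$.

We compare the values of $J_\alpha$ at $u_\alpha$ and at $\frac r2(b\varphi+\psi)$. Since $(u_\alpha,\varphi)\ge0$ and $t^2b^2=\alpha_k$, this gives
$$\tfrac12\alpha_kr^2+\tfrac\alpha2(u_\alpha,\psi)^2\le\tfrac98\alpha_kr^2+\tfrac\alpha4r^2.$$
For $\alpha\ge20\alpha_k$ we conclude that $(u_\alpha,\psi)\le3r/4$. So $v=u_\alpha-u^k$ satisfies $|(v,\psi)|\ge r/4$, which proves (3.7). Using $t\le s$, we also get
$$\|\mathcal Sv\|_Y\ge\frac t{\sqrt2}\big(|(v,\varphi+b\psi)|+|(v,\varphi)|\big)\ge\frac{tb}{\sqrt2}|(v,\psi)|\ge\frac16\sqrt{\alpha_k}\,r.$$

Finally, let $\tilde u^k=\frac{b^2}{1+b^2}\xi$ and $\tilde z^k=\mathcal S\tilde u^k$. This pair belongs to $\mathcal Z$ with $I=\Omega$. The $k$-th block of $\tilde z^k$ is $(sbr,\,tbr/(1+b^2))$, so $\|z^k-\tilde z^k\|_Y\le2\sqrt{\alpha_k}\,r$. Moreover, $(u^k-\tilde u^k,\psi)=r/(1+b^2)\ge r/2$. This proves (3.8).

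*A single problem.* In Case 2 the data already do not depend on $k$. In Cases 1 and 3, take $z=\sum_kz^k/k$ and $u_0=\sum_ku^k/k$. The source condition holds because $\sum k^{-2}<\infty$. The problem decouples into its blocks, and the arguments above give (3.7) with an additional factor $1/k$. This settles Case 1.

In Case 3, we carry out the construction with a number $\tilde\kappa>\kappa$ in place of $\kappa$. We choose it so close to $\kappa$ that the corresponding exponent satisfies $\tilde\lambda<\min(\nu,\mu')$. Then $|p_0|=m_k^{1/\tilde\kappa}/k\ge c\,m_k^{1/\kappa}$ on $A_k$. So the structural assumption holds with exponent $\kappa$ on $A=\bigcup_kA_k$. The error at $\alpha=20\alpha_k$ is at least $\alpha_k^{\tilde\lambda/2}/(4k)$, which is not $O(\alpha_k^{\mu'/2})$. □

### 3.5. The structural assumption is not necessary

Let $\beta=0$, and let the bounds be two-sided and bounded away from zero. For $\kappa>1$, the estimate
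$$\|u_\alpha-u_0\|_{L^1(A)}+\|p_\alpha-p_0\|_{L^\infty(A)}=O(\alpha^\kappa)$$
on a set $A\subset\{p_0\ne0\}$ implies the structural assumption on $A$ [1, Theorem 13]. The next result shows that this implication fails for every $\kappa\le1$. It fails even if one allows a source condition of order $1$ on part of the domain.

**Theorem 3.9.** *Let $\Omega=(-1,1)$, $Y=L^2(\Omega)$, $(\mathcal Su)(x)=\int_{-1}^xu$, $u_a=-1$, $u_b=1$ and $\beta=0$. There is $z\in Y$ such that $p_0\ne0$ a.e. and*

$$\|u_\alpha-u_0\|_{L^1}+\|y_\alpha-y_0\|_Y+\|p_\alpha-p_0\|_{L^\infty}=O(\alpha),$$

*although Assumption 3.3 with $\nu=1$ fails for every $\kappa>0$ and every set $I$.*

*Proof.* We make $p_0$ degenerate on both sides of its sign change, but at alternating scales. Let $x_1=1/4$ and $x_{k+1}=x_k^{k+1}$.

For $i\in\{0,1\}$ define $f_i(x)=x$ on $[0,1]$, except on the intervals $[x_{k+1},x_k]$ with $k\equiv i\pmod2$. On such an interval, let $f_i$ interpolate linearly the values $x_{k+1},2x_{k+1},x_k$ at the points $x_{k+1},x_k/2,x_k$. Both functions are strictly increasing, with Lipschitz constant at most $2$. Put

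$$p_0(x)=\begin{cases}-f_1(-x)&\text{if }x\le0,\\f_0(x)&\text{if }0\le x\le1/2,\\1-x&\text{if }x\ge1/2,\end{cases}\qquad u_0=\operatorname{sign}x,\qquad z=\mathcal Su_0-p_0'.$$

Since $(\mathcal S^\star w)(x)=\int_x^1w$, the function $p_0$ is the adjoint state of $u_0$. Hence $u_0$ solves (P), and it is the only solution because $\mathcal S$ is injective.

Let $w=2\chi_{(1/2,1)}$. Then $0\le\mathcal S^\star w\le1$, and $\mathcal S^\star w=1$ on $(-1,1/2)$. For each $\alpha\le1/8$, at least one of the following alternatives holds.

- We have $f_1(2\alpha)=2\alpha$. Then $\Pi_\alpha(\mathcal S^\star w)=u_0$ a.e. outside $(-2\alpha,0)\cup(1-2\alpha,1)$.
- We have $f_0(2\alpha)=2\alpha$. Then $\Pi_\alpha(-\mathcal S^\star w)=u_0$ a.e. outside $(0,2\alpha)\cup(1-2\alpha,1)$.

In both cases $D(\alpha)\le2\alpha+16\alpha$. Theorem 3.2 gives the claimed rates.

Now suppose that Assumption 3.3 holds with $\nu=1$. Then $\xi$ is continuous, and $\xi(0)<1$ or $\xi(0)>-1$. In the first case, $P_{U_{ad}}(\xi)\ne u_0$ on some interval $(0,\epsilon_0)$. This interval is therefore contained in $A$, up to a null set. For large even $k$ we obtain
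$$\frac{x_k}2\le\operatorname{meas}\{x\in A:|p_0|<2x_{k+1}\}\le R\,2^\kappa x_k^{\kappa(k+1)},$$
which is impossible as $k\to\infty$. In the second case, the same argument applies on $(-\epsilon_0,0)$ with odd $k$. □

## 4. A parameter choice rule

The noise error satisfies $\|u_{\alpha,\delta}-u_\alpha\|\le\delta/(2\sqrt\alpha)$; see [12, Theorem 3.1], whose proof does not use $q=\infty$. By Theorem 3.6, the a-priori choice $\alpha=\delta^{2/(1+\mu)}$ therefore gives a total error of order $\delta^{\mu/(1+\mu)}$. For $\mu\le1$ we now attain this order without knowing $\mu$.

Morozov's principle does not apply directly, since the optimal value of (P) need not be zero. We borrow from the generalized discrepancy principle [10] the idea of subtracting a measure of incompatibility. Here this measure is computed from one additional regularized problem.

Let $\delta\in(0,1]$, fix $\tau\ge1/2$, and put $\Psi(\alpha):=J_{0,\delta}(u_{\alpha,\delta})$. We define

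$$\alpha(\delta):=\max\big\{\alpha\in[\delta^2,\delta]:\ \Psi(\alpha)\le\Psi(\delta^2)+\tau\delta^2\big\},\qquad\hat u:=u_{\alpha(\delta),\delta}.\tag{4.1}$$

The maximum exists because $\Psi$ is continuous and $\alpha=\delta^2$ is admissible. No regularity assumption is needed for this, and one-sided bounds and $\beta>0$ are allowed.

**Lemma 4.1.** *Let $C_0:=2+2\tau+\|u_0\|^2$. Then $\Delta(\hat u)\le C_0\delta^2$, and*

$$\|\hat u-u_0\|^2\le8\sigma(t)+\frac{4C_0\delta^2}t+2\delta\qquad\text{for all }t>0.$$

*Proof.* For $u\in U_{ad}$, (2.2) and Young's inequality give

$$J_{0,\delta}(u)-J_{0,\delta}(u_0)\ge\Delta(u)-\delta\sqrt{2\Delta(u)}\ge\max\Big\{-\frac{\delta^2}2,\ \frac{\Delta(u)}2-\delta^2\Big\}.\tag{4.2}$$

Optimality of $u_{\alpha,\delta}$ gives

$$\frac\alpha2\big(\|u_{\alpha,\delta}\|^2-\|u_0\|^2\big)\le J_{0,\delta}(u_0)-\Psi(\alpha).\tag{4.3}$$

Using (4.3) with $\alpha=\delta^2$, together with (4.1), we find
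$$J_{0,\delta}(\hat u)-J_{0,\delta}(u_0)\le\big(\tau+\tfrac12\|u_0\|^2\big)\delta^2.$$
Now (4.2) yields the first claim.

If $\alpha(\delta)<\delta$, continuity of $\Psi$ and (4.2) give
$$\Psi(\alpha(\delta))=\Psi(\delta^2)+\tau\delta^2\ge J_{0,\delta}(u_0).$$
Then $\|\hat u\|\le\|u_0\|$ by (4.3). If $\alpha(\delta)=\delta$, then (4.2) and (4.3) give $\|\hat u\|^2\le\|u_0\|^2+\delta$. In both cases
$$2(u_0,u_0-\hat u)\ge\|\hat u-u_0\|^2-\delta.$$
We insert $u=(u_0+\hat u)/2$ into (2.4) and use the convexity of $\Delta$. This yields
$$\sigma(t)\ge\frac18\|\hat u-u_0\|^2-\frac\delta4-\frac{\Delta(\hat u)}{2t},$$
which proves the second claim. □

**Theorem 4.2.** *Let $\hat u$ be given by (4.1). Then $\|\mathcal S\hat u-y_0\|_Y\le c\,\delta$, and $\hat u$ converges to the solution of minimal $L^2$-norm as $\delta\to0$. Under Assumption 3.3,*

$$\|\hat u-u_0\|\le c\,\delta^{\bar\mu/(1+\bar\mu)}.\tag{4.4}$$

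*If in addition $A=\Omega_a=\Omega_b=\Omega$ and $q=\infty$, then*

$$\|\hat u-u_0\|\le c\,\delta^{\max\{\kappa/(1+\kappa),\,\kappa/2\}}.\tag{4.5}$$

*For $\mu\le1$ the order in (4.4), and for every $\kappa>0$ the order in (4.5), cannot be improved by any method uniformly over the respective class of problems.*

*Proof.* The state estimate follows from Lemma 4.1 and (2.2). Convergence follows from Lemma 2.3 and Lemma 4.1 with $t=\delta$. Under Assumption 3.3 we have $\sigma(t)\le D(t)\le c\,t^{\bar\mu}$ for $t\le1$. The choice $t=\delta^{2/(1+\bar\mu)}$ gives (4.4).

For (4.5) we may take $\xi=0$ and $\nu=1$, so the case $\kappa\le1$ follows from (4.4). For $\kappa>1$, we adapt the argument given for $\alpha=0$ in [12, Theorem 3.20]. The state estimate yields $\|p_{\alpha(\delta),\delta}-p_0\|_{L^\infty}\le c\delta$. Since $\alpha(\delta)\le\delta$ and $|u_0|\le K$, Lemma 2.1 and (2.3) show that $\hat u=u_0$ wherever $\gamma\ge(c+K)\delta$. The remaining set has measure $O(\delta^\kappa)$, and $|\hat u-u_0|\le2K$ there. This proves (4.5).

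Optimality follows from the usual two-point argument [2]. Consider the two pairs in part 2 of Theorem 3.8. The observation $z_\delta=z$ is admissible for both. So every method has an error of at least $\frac12\|u_0-\tilde u_0\|$ for one of them.

For (4.5), we use the operator and data of Case 2 in that proof, with $j=1$. This construction works for every $\kappa>0$. Changing the sign of $z_k$ changes the signs of $u_0$ and $p_0$ on $\Omega_k$, and it preserves the assumption with $A=\Omega$. By (3.9), the data change by at most $4\alpha_k^{(1+\min(\kappa,1))/2}$, while the solution changes by $2\alpha_k^{\kappa/2}$. This gives a lower bound of order $\delta^{\kappa/(1+\min(\kappa,1))}$, which is the order in (4.5). □

Three questions are not settled here. For $\mu<1$, Theorem 3.2 does not characterize statement (c) on its own. For $\mu>1$ and $A\ne\Omega$, we have proved only the order $\delta^{1/2}$ for the rule (4.1), which is below the a-priori order. Finally, the lower bounds concern the whole class of operators, so a particular differential equation may admit better rates; the function $D$ can be used to determine them.

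## References

[1] N. von Daniels. Tikhonov regularization of control-constrained optimal control problems. *Comput. Optim. Appl.*, 70:295–320, 2018. Numbering as in arXiv:1704.05797.

[2] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.

[3] J. Flemming. A converse result for Banach space convergence rates in Tikhonov-type convex regularization of ill-posed linear equations. arXiv:1712.01499.

[4] B. Hofmann, D. Düvelmeyer, and K. Krumbiegel. Approximate source conditions in Tikhonov regularization – new analytical results and some numerical studies. *Math. Model. Anal.*, 11(1):41–56, 2006.

[5] B. Hofmann, S. Kindermann, and P. Mathé. Penalty-based smoothness conditions in convex variational regularization. arXiv:1805.01320.

[6] D. A. Lorenz and A. Rösch. Error estimates for joint Tikhonov- and Lavrentiev-regularization of constrained control problems. arXiv:0909.4648.

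[7] P. Miller. Variational regularization theory based on image space approximation rates. arXiv:2009.00490.

[8] A. Neubauer. Tikhonov-regularization of ill-posed linear operator equations on closed convex sets. *J. Approx. Theory*, 53:304–320, 1988.

[9] F. Pörner and D. Wachsmuth. Tikhonov regularization of optimal control problems governed by semi-linear partial differential equations. arXiv:1705.01427.

[10] A. N. Tikhonov, A. V. Goncharsky, V. V. Stepanov, and A. G. Yagola. *Numerical Methods for the Solution of Ill-Posed Problems*. Kluwer, Dordrecht, 1995.

[11] D. Wachsmuth. Adaptive regularization and discretization of bang-bang optimal control problems. *Electron. Trans. Numer. Anal.*, 40:249–267, 2013.

[12] D. Wachsmuth and G. Wachsmuth. On the regularization of optimization problems with inequality constraints. Preprint.

[13] D. Wachsmuth and G. Wachsmuth. Necessary conditions for convergence rates of regularizations of optimal control problems. In *System Modeling and Optimization*, IFIP AICT 391. Springer, 2013.
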